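\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\mab}{\mathcal{R}^{\mathrm{MAB}}_T}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}

\title{Stochastic Multi-Armed Bandits with Unrestricted Delays:\\
A Short Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Lancewicki, Segal, Koren and Mansour (2021),
which bounds the regret of Successive Elimination under arbitrary
reward-independent delays. The theorem contains two incomparable bounds, one
with a delay quantile for each arm and one with a common quantile, and the
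original proof analyzes the algorithm separately for each. We derive both from
one counting inequality between the lifetimes of the arms, without phases and
without tracking the observations over time. The argument applies to the
unmodified algorithm, uses only the Hoeffding and Chernoff inequalities, and
gives smaller constants. We also include a short proof of the companion theorem
for reward-dependent delays.
\end{abstract}

\section{Introduction}

In the stochastic Multi-Armed Bandit (MAB) problem, an agent repeatedly chooses
among $K$ arms and learns from the rewards it collects. Often a reward becomes
known long after the choice that produced it, or is lost altogether, and the
agent has to keep acting in the meantime.

Without delays, the regret over $T$ rounds is of order
$\mab=\sum_{i\ne i^*}\log(T)/\Delta_i$, where $\Delta_i$ is the gap between arm
$i$ and the best arm $i^*$. \citet{joulani2013} showed that random delays cost
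an additive term, roughly $K$ times the expected delay. \citet{lancewicki2021}
removed both the factor $K$ and the need for a finite expectation. Their main
result (Theorem~2 there) says that Successive Elimination (SE), run on whatever
feedback has arrived, has regret $O(\mab/q+\max_i d_i(q))$ for every
$q\in(0,1]$, where $d_i(q)$ is the $q$-quantile of the delay of arm $i$. It
also gives a bound in which each arm has its own level $q_i$, at the price of a
factor $\log K$ in the delay term.

The two bounds were proved separately. For the per-arm bound, the number of
observations at every time is compared with the random number of pulls at an
earlier time, with a case distinction when the latter is small. The
common-quantile bound is the harder one. Its proof cuts the run into geometric
phases with random endpoints, shifts each endpoint to an elimination step,
partitions the arms by the phase in which they leave, and derives a gap bound
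for each part. Arms that leave very early, or never, are treated separately.

\subsection{Our contributions}

We prove both bounds, in slightly stronger form, from one short lemma about the
algorithm.

\paragraph{Reward-independent delays:}
SE works in sweeps over the active arms, each followed by an elimination test.
Let $x_j$ be the number of tests that arm $j$ survives. A deterministic number
$M_i$ of sweeps generates enough evidence against a suboptimal arm $i$, and this
evidence arrives within $D_i$ further rounds, where $D_i$ is a delay quantile.
Every pull of every arm uses up one of those rounds. Hence, with high
probability,
\[
  \sum_{j=1}^K\bigl(\min\{x_i,x_j\}-M_i\bigr)^+\le D_i .
\]
The terms with $x_j\ge x_i$ give the per-arm bound, and the terms with
$x_j\le x_i$ give the common-quantile bound. Each deduction takes a few lines
and refers neither to time nor to feedback. In particular, one elementary
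integral replaces the whole phase construction. The delays enter only through
$2(K-1)$ binomial variables with fixed parameters, so the time-uniform
comparison and its case distinction are also unnecessary.

\paragraph{Reward-dependent delays:}
For delays that may depend on the rewards, \citet[Theorem~5]{lancewicki2021}
analyze a variant of SE with wider confidence intervals. We reprove this result
as well, by applying Hoeffding's inequality directly to censored rewards. The
proof of the main theorem does not rely on this part.

\paragraph{Summary and comparison of bounds:}
Table~\ref{tab:bounds} shows that each of our bounds implies the original one,
constants included. We do not revisit the lower bounds of
\citet{lancewicki2021} or their phased variant of SE.

\begin{table}[t]
\centering\small
\caption{Original and new bounds. Here $d_j=d_j(q_j)$ and $d=\max_j d_j(q)$.}
\label{tab:bounds}
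\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & \citet{lancewicki2021} & This paper\\
\hline
Per-arm, leading constant & $40$ & $35$\\
Per-arm, delay term
 & $\log(K)\max_i\Delta_i(d_i+d_{i^*})$
 & $\log(K)\max_i\Delta_i\max\{d_i,d_{i^*}\}$\\
\hline
Common quantile & $325\,\mab/q+4d$ & $134\,\mab/q+2\Delta_{\max}d$\\
\hline
Reward-dependent, leading constant & $1166$ & $144$ (same delay term)\\
\hline
\end{tabular}
\end{table}

\subsection{Related work}

SE is due to \citet{evendar2006}. The closest work to ours is
\citet{lancewicki2021}, and we keep three of its ideas: a Chernoff bound on the
number of delays below a quantile, a harmonic sum over the order of
elimination, and the observation that many arms share one waiting period. Our
integral is a form of the standard layer-cake formula. It can be seen as a
continuous counterpart of their geometric phases, a device familiar from
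\citet{auer2010}. Drawing each arm's outcomes in advance is also standard
\citep[Section~4.6]{lattimore2020}. That rewards remain i.i.d.\ when listed in
order of arrival is Lemma~4 of \citet{joulani2013}; we include the short reason.

Later quantile bounds concern other algorithms. \citet{wu2022} treat Thompson
Sampling. \citet{yang2023} give a reduction from batched algorithms that pays
the quantile once per batch. \citet{schlisselberg2026} obtain a gap-free
quantile bound for linear bandits, with an algorithm that runs in geometric
phases. In other delay models, the harmonic sum reappears in
\citet{schlisselberg2025a} and \citet{schlisselberg2025b}. The latter use a
stricter elimination rule to make the delay term scale with the average gap,
which is better than the maximal gap that appears here.

For reward-dependent delays, \citet{han2026} designs algorithms that need no
feedback from the best arm. That analysis also charges one shared interval to a
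band of comparable gaps. It also applies concentration to the reward deficits of
long-delayed pulls, which are close to the censored rewards of
Section~\ref{sec:dep}. We know of no later proof of the two bounds for the
unmodified SE, so the original proof is our point of comparison.

\section{Problem Setup and Background}

There are $K\ge2$ arms and $T\ge2$ rounds. Round $t$ has a reward vector
$r_t\in[0,1]^K$ and a delay vector $d_t\in(\N\cup\{\infty\})^K$, where
$0\in\N$, and the pairs $(r_t,d_t)$ are i.i.d. The agent pulls an arm
$a_t\in[K]$, and the feedback $(a_t,r_t(a_t))$ arrives at the end of round
$t+d_t(a_t)$. The delays are \emph{reward-independent} if $r_t$ and $d_t$ are
independent. In the \emph{reward-dependent} setting their joint law is
arbitrary.

Let $\mu_i$ be the mean reward of arm $i$, let $i^*$ be a best arm, and put
$\Delta_i=\mu_{i^*}-\mu_i$. We write $\Delta_{\min}$ and $\Delta_{\max}$ for the
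smallest and largest gap over $i\ne i^*$. The expected pseudo-regret and the
delay quantiles are
\[
  \Reg=\E\Bigl[\sum_{t=1}^T\Delta_{a_t}\Bigr],
  \qquad
  d_i(q)=\min\bigl\{\gamma\in\N:\Pr[\text{delay of arm }i\le\gamma]\ge q\bigr\},
\]
with $\min\emptyset=\infty$. A bound that involves a zero gap or an infinite
quantile is vacuous. We therefore assume that $\Delta_i>0$ for $i\ne i^*$ and
that the quantiles in use are finite.

Logarithms are natural, $z^+=\max\{z,0\}$, and $\lambda(n)=\sqrt{2\log(T)/n}$.
We use two textbook inequalities.
\begin{itemize}
\item \emph{Hoeffding} \citep{hoeffding1963}. The average of $n$ i.i.d.\
variables in $[0,1]$ is farther than $\lambda(n)$ from its mean with probability
at most $2e^{-2n\lambda(n)^2}=2T^{-4}$.
\item \emph{Chernoff} \citep[Theorem~4.5]{mitzenmacher2005}. A binomial variable
$X$ satisfies $\Pr[X\le\E[X]/2]\le e^{-\E[X]/8}$.
\end{itemize}

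\section{Reward-independent Delays}

\subsection{Successive Elimination with delays}

Algorithm~\ref{alg:se} is the algorithm analyzed by \citet{lancewicki2021}. The
horizon may cut its last sweep short, in which case no test follows that
sweep.\footnote{The proofs are the same whether the arm $j$ in the elimination
rule ranges over $S$ or over $[K]$. In the second case $S$ could become empty,
but only outside the good events below, and the agent may then play
arbitrarily.}

\begin{algorithm}[ht]
\caption{Successive Elimination with delays}
\label{alg:se}
\begin{algorithmic}
\STATE $S\gets[K]$
\WHILE{fewer than $T$ rounds have been played}
  \STATE \textbf{Sweep:} pull each arm of $S$ once, in order of index
  \STATE For each arm $j$, let $n(j)$ be the number of its rewards that have
  arrived, and $\hat\mu(j)$ their average ($0$ if there are none)
  \STATE $\UCB(j)\gets\hat\mu(j)+\lambda(\max\{n(j),1\})$, \quad
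         $\LCB(j)\gets\hat\mu(j)-\lambda(\max\{n(j),1\})$
  \STATE \textbf{Test:} delete from $S$ every $i$ with $\UCB(i)<\LCB(j)$ for
  some $j$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:se}
Suppose the delays are reward-independent. For every $\vec q\in(0,1]^K$,
Algorithm~\ref{alg:se} satisfies
\begin{equation}\label{eq:perarm}
  \Reg\le\sum_{i\ne i^*}\frac{35\log T}{\Delta_i}
  \Bigl(\frac1{q_i}+\frac1{q_{i^*}}\Bigr)
  +\log(K)\max_{i\ne i^*}\Delta_i\max\{d_i(q_i),d_{i^*}(q_{i^*})\},
\end{equation}
and for every $q\in(0,1]$ it satisfies
\begin{equation}\label{eq:common}
  \Reg\le\sum_{i\ne i^*}\frac{134\log T}{q\Delta_i}
  +2\Delta_{\max}\max_{i\in[K]}d_i(q).
\end{equation}
\end{theorem}

The algorithm does not use the quantile levels, so both bounds can be minimized
over them. Since $\Delta_{\max}\le1$, this gives Theorem~2 of
\citet{lancewicki2021}. The complete proof follows.

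\subsection{Proof of Theorem~\ref{thm:se}}

Fix $\vec q$, and call a delay of arm $j$ \emph{short} if it is at most
$d_j(q_j)$. For $i\ne i^*$ let
\[
  M_i=\Bigl\lceil\frac{32\log T}{\Delta_i^2}
  \Bigl(\frac1{q_i}+\frac1{q_{i^*}}\Bigr)\Bigr\rceil,
  \qquad
  D_i=\max\{d_i(q_i),d_{i^*}(q_{i^*})\}.
\]
Let $x_j$ be the number of tests that arm $j$ survives. Thus $j$ is pulled in
each of the first $x_j$ sweeps, and at most once more.

\paragraph{The good event:}
Give each arm an infinite list of rewards and an infinite list of delays, with
all entries drawn independently from that arm's distributions. Let each
\emph{pull} take the arm's next delay, and each \emph{arrival} take its next
reward. This does not change the law of the actions. Indeed, in the original
process we may expose $d_t(a_t)$ at the pull and $r_t(a_t)$ only on arrival,
taking simultaneous arrivals in order of $t$. The $2T$ vectors $r_t,d_t$ are
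independent, each is inspected at most once, and the values exposed so far
determine which coordinate of which vector comes next. So every exposed value
is a fresh sample, as with the lists.

Let $G$ be the event that
\begin{itemize}
\item[(a)] for all $j\in[K]$ and $n\in[T]$, the average of the first $n$ listed
rewards of arm $j$ is within $\lambda(n)$ of $\mu_j$; and
\item[(b)] for all $i\ne i^*$ and $j\in\{i,i^*\}$, more than $q_jM_i/2$ of the
first $M_i$ listed delays of arm $j$ are short.
\end{itemize}
Each count in (b) is binomial with mean at least $q_jM_i\ge32\log T$. By the
Hoeffding and Chernoff inequalities, and since $K,T\ge2$,
\[
  T\Pr[\lnot G]\le T\bigl(2KT^{-3}+2(K-1)T^{-4}\bigr)\le2(K-1).
\]
On $G$ we always have $\LCB(j)\le\mu_j\le\UCB(j)$, by (a) if $n(j)\ge1$, and
because $\lambda(1)>1$ if $n(j)=0$. Hence $i^*$ survives every test.

\begin{lemma}\label{lem:count}
On $G$, every arm $i\ne i^*$ satisfies
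\begin{equation}\label{eq:count}
  \sum_{j=1}^K\bigl(\min\{x_i,x_j\}-M_i\bigr)^+\le D_i .
\end{equation}
\end{lemma}

\begin{proof}
The $j$-th term is at most the number of pulls of arm $j$ in sweeps
$M_i+1,\dots,x_i$. So if \eqref{eq:count} fails, test number $x_i$ takes place
more than $D_i$ rounds after the end of sweep $M_i$. By then, each of the first
$M_i$ pulls of $i$ and of $i^*$ has been observed if its delay is short. By (b),
at this test $n(j)>q_jM_i/2$ for $j\in\{i,i^*\}$. Using
$(u+v)^2\le2u^2+2v^2$,
\[
  \bigl(2\lambda(n(i))+2\lambda(n(i^*))\bigr)^2
  \le\frac{16\log T}{n(i)}+\frac{16\log T}{n(i^*)}
  <\frac{32\log T}{M_i}\Bigl(\frac1{q_i}+\frac1{q_{i^*}}\Bigr)\le\Delta_i^2 .
\]
With (a), this gives
$\UCB(i)\le\mu_i+2\lambda(n(i))<\mu_{i^*}-2\lambda(n(i^*))\le\LCB(i^*)$.
So $i$ does not survive test $x_i$, a contradiction.
\end{proof}

It remains to bound $W=\sum_{i\ne i^*}\Delta_i(x_i-1)$ on $G$. Arm $i$ is pulled
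at most $x_i+1$ times, and $\lnot G$ contributes at most $2(K-1)$ to the regret.
Since $4\le6\log T$, for any constant $w\ge0$,
\begin{equation}\label{eq:reduce}
  W\le w\text{ on }G
  \quad\Longrightarrow\quad
  \Reg\le w+4(K-1)\le w+\sum_{i\ne i^*}\frac{6\log T}{\Delta_i}.
\end{equation}

\paragraph{Regret bound \eqref{eq:perarm}:}
Rank the arms by decreasing $x_j$, with $i^*$ first and other ties broken
arbitrarily, and let $\rho_i$ be the rank of arm $i$. The first $\rho_i$ arms
have $x_j\ge x_i$. Keeping only their terms in \eqref{eq:count} gives
$x_i\le M_i+D_i/\rho_i$. As $\frac12+\dots+\frac1K\le\log K$,
\[
  W\le\sum_{i\ne i^*}\Bigl(\Delta_i(M_i-1)+\frac{\Delta_iD_i}{\rho_i}\Bigr)
  \le\sum_{i\ne i^*}\frac{32\log T}{\Delta_i}
  \Bigl(\frac1{q_i}+\frac1{q_{i^*}}\Bigr)+\log(K)\max_{i\ne i^*}\Delta_iD_i .
\]
Now \eqref{eq:reduce} yields \eqref{eq:perarm}, because $1/q_i+1/q_{i^*}\ge2$.

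\paragraph{Regret bound \eqref{eq:common}:}
Take all $q_j=q$, and put $A=64\log(T)/q$ and $d=\max_jd_j(q)$. Then
$M_i\le1+A/\Delta_i^2$ and $D_i\le d$. For every $\varepsilon>0$,
\[
  \sum_{j:\;\varepsilon\le\Delta_j\le2\varepsilon}
  \Bigl(x_j-1-\frac{A}{\varepsilon^2}\Bigr)\le d .
\]
This is trivial if the sum is empty. Otherwise it follows from \eqref{eq:count}
for the arm $i$ in the sum with the largest $x_i$, since
$M_i\le1+A/\varepsilon^2$. Integrate over $\varepsilon\in(0,\Delta_{\max}]$.
Arm $j$ takes part exactly when $\varepsilon\in[\Delta_j/2,\Delta_j]$, so
\[
  \sum_{j\ne i^*}\Bigl(\frac{\Delta_j}{2}(x_j-1)-\frac{A}{\Delta_j}\Bigr)
  \le\Delta_{\max}d,
  \qquad\text{that is,}\qquad
  W\le\sum_{j\ne i^*}\frac{128\log T}{q\Delta_j}+2\Delta_{\max}d .
\]
Now \eqref{eq:reduce} yields \eqref{eq:common}. \qed

\section{Reward-dependent Delays}\label{sec:dep}

When delays depend on rewards, the rewards that have arrived may be a biased
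sample. The Optimistic-Pessimistic Successive Elimination (OPSE) algorithm of
\citet{lancewicki2021} is Algorithm~\ref{alg:se} with different confidence
bounds. After sweep $m$, each active arm $j$ has been pulled $m$ times. Let
$\hat\mu^+(j)$ be the average of these $m$ rewards with the missing ones
replaced by $1$, and $\hat\mu^-(j)$ the average with the missing ones replaced
by $0$. The test uses
\[
  \UCB(j)=\hat\mu^+(j)+\lambda(m),\qquad \LCB(j)=\hat\mu^-(j)-\lambda(m).
\]

\begin{theorem}\label{thm:opse}
Let $q_i=1-\Delta_i/4$ for $i\ne i^*$, and let $q_{i^*}=1-\Delta_{\min}/4$. For
any joint law of rewards and delays, OPSE satisfies
\[
  \Reg\le\sum_{i\ne i^*}\frac{144\log T}{\Delta_i}
  +4\log(K)\Bigl(\max_{i\ne i^*}d_i(q_i)+d_{i^*}(q_{i^*})\Bigr).
\]
\end{theorem}

This is Theorem~5 of \citet{lancewicki2021} with $144$ in place of $1166$. We
outline the argument here and give it in full in Appendix~\ref{app:dep}.

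\begin{proof}[Proof of Theorem~\ref{thm:opse} (sketch)]
Censor each reward whose delay is not short, replacing it by $1$ on a suboptimal
arm and by $0$ on $i^*$. Each arm's censored rewards are i.i.d., and at least
half of each gap remains. Up to sampling error, only pulls with a short delay
that have yet to arrive can hide the remaining gap. While arm $i$ keeps
surviving, a sweep has at least $\rho_i$ rounds, so arm $j$ has at most
$1+d_j(q_j)/\rho_i$ such pulls. This bounds $\Delta_ix_i$, and the harmonic sum
finishes the proof.
\end{proof}

\section{Discussion}

Both quantile bounds for SE follow from inequality \eqref{eq:count}. The
per-arm bound uses the fact that longer-lived arms take up most of the rounds
during which arm $i$ waits for its evidence. The common-quantile bound uses the
fact that shorter-lived arms with a similar gap spend their surplus pulls in
those same rounds. The second step needs arms with similar gaps to have similar
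thresholds $M_i$, and this is where the common level $q$ enters.

The lower bound of \citet{lancewicki2021} has the average gap in its delay term,
whereas \eqref{eq:common} has the maximal gap. Our argument does not close this
difference. It would be interesting to have an equally short proof of an
average-gap bound, such as the one \citet{schlisselberg2025b} obtain with a
modified elimination rule.

\begin{thebibliography}{99}

\bibitem[Auer and Ortner(2010)]{auer2010}
P.~Auer and R.~Ortner.
UCB revisited: Improved regret bounds for the stochastic multi-armed bandit
problem. \emph{Periodica Mathematica Hungarica}, 61:55--65, 2010.

\bibitem[Even-Dar et~al.(2006)]{evendar2006}
E.~Even-Dar, S.~Mannor, and Y.~Mansour.
Action elimination and stopping conditions for the multi-armed bandit and
reinforcement learning problems. \emph{Journal of Machine Learning Research},
7:1079--1105, 2006.

\bibitem[Han(2026)]{han2026}
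Z.~Han.
Regret without optimal-arm feedback under reward-dependent delays.
arXiv:2611.11494, 2026.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Joulani et~al.(2013)]{joulani2013}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari.
Online learning under delayed feedback.
In \emph{International Conference on Machine Learning}, 2013. arXiv:1306.0686.

\bibitem[Lancewicki et~al.(2021)]{lancewicki2021}
T.~Lancewicki, S.~Segal, T.~Koren, and Y.~Mansour.
Stochastic multi-armed bandits with unrestricted delay distributions.
In \emph{International Conference on Machine Learning}, 2021. arXiv:2106.02436.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

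\bibitem[Mitzenmacher and Upfal(2005)]{mitzenmacher2005}
M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}. Cambridge University Press, 2005.

\bibitem[Schlisselberg et~al.(2025a)]{schlisselberg2025a}
O.~Schlisselberg, I.~Cohen, T.~Lancewicki, and Y.~Mansour.
Delay as payoff in MAB.
In \emph{AAAI Conference on Artificial Intelligence}, 2025. arXiv:2408.15158.

\bibitem[Schlisselberg et~al.(2025b)]{schlisselberg2025b}
O.~Schlisselberg, T.~Lancewicki, P.~Auer, and Y.~Mansour.
Improved best-of-both-worlds regret for bandits with delayed feedback.
arXiv:2505.24193, 2025.

\bibitem[Schlisselberg et~al.(2026)]{schlisselberg2026}
O.~Schlisselberg, M.~Zhang, and Y.~Mansour.
Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.

\bibitem[Wu and Wager(2022)]{wu2022}
H.~Wu and S.~Wager.
Thompson sampling with unrestricted delays. arXiv:2202.12431, 2022.

\bibitem[Yang et~al.(2023)]{yang2023}
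Y.~Yang, H.~Zhong, T.~Wu, B.~Liu, L.~Wang, and S.~S. Du.
A reduction-based framework for sequential decision making with delayed
feedback. arXiv:2302.01477, 2023.

\end{thebibliography}

\appendix

\section{Reward-dependent Setting}\label{app:dep}

\subsection{Proof of Theorem~\ref{thm:opse}}

Give each arm an i.i.d.\ list of (reward, delay) pairs, and let each pull take
the arm's next pair. This preserves the law of the process, because $(r_t,d_t)$
is independent of $a_t$ and of the earlier rounds. As before, a delay of arm $j$
is short if it is at most $d_j(q_j)$. The \emph{censored reward} of a pair is
its reward if its delay is short. Otherwise it is $1$ for $j\ne i^*$ and $0$ for
$j=i^*$. Let $\nu_j$ be the mean censored reward of arm $j$. Censoring has
probability at most $1-q_j$, so for every $i\ne i^*$,
\begin{equation}\label{eq:censored}
  \nu_{i^*}-\nu_i\ge\Delta_i-(1-q_i)-(1-q_{i^*})\ge\Delta_i/2 .
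\end{equation}

Let $G$ be the event that, for all $j\in[K]$ and $m\in[T]$, the first $m$ pairs
of arm $j$ have average reward within $\lambda(m)$ of $\mu_j$ and average
censored reward within $\lambda(m)$ of $\nu_j$. Hoeffding's inequality gives
$T\Pr[\lnot G]\le4KT^{-2}\le2(K-1)$. Assume that $G$ holds. The true average
reward of an active arm $j$ lies between $\hat\mu^-(j)$ and $\hat\mu^+(j)$.
Hence $\LCB(j)\le\mu_j\le\UCB(j)$, and $i^*$ survives every test. Define $x_j$
and the ranks $\rho_j$ as in the proof of Theorem~\ref{thm:se}.

Fix $i\ne i^*$ with $m=x_i\ge1$, and consider test $m$. Each of the first $m$
sweeps has at least $\rho_i$ rounds. So a pull of $j\in\{i,i^*\}$ in sweep
$k\le m$ has been observed if its delay is short and $(m-k)\rho_i\ge d_j(q_j)$.
At most $p_j=1+d_j(q_j)/\rho_i$ pulls of $j$ with a short delay are therefore
missing. On every other pull, the value used in $\hat\mu^+(i)$ is at most the
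censored reward, and the value used in $\hat\mu^-(i^*)$ is at least the censored
reward. Since $i$ survives the test,
\[
  \nu_{i^*}-2\lambda(m)-\frac{p_{i^*}}{m}\le\LCB(i^*)\le\UCB(i)
  \le\nu_i+2\lambda(m)+\frac{p_i}{m}.
\]
Multiply by $m$, and use \eqref{eq:censored} and the AM--GM inequality:
\[
  \frac{m\Delta_i}{2}\le\sqrt{32m\log T}+p_i+p_{i^*}
  \le\frac{m\Delta_i}{4}+\frac{32\log T}{\Delta_i}+p_i+p_{i^*}.
\]
Rearranging, and adding $\Delta_i\le1$ for the last pull, gives
\[
  \Delta_i(x_i+1)\le\frac{128\log T}{\Delta_i}+9
  +\frac{4\bigl(d_i(q_i)+d_{i^*}(q_{i^*})\bigr)}{\rho_i},
\]
which also holds when $x_i=0$. Sum over $i\ne i^*$, use
$\sum_{i\ne i^*}1/\rho_i\le\log K$, and add $2(K-1)$ for $\lnot G$. The additive
constants total $11$ per suboptimal arm, and $11\le16\log(T)/\Delta_i$. This
proves the theorem. \qed

\end{document}
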